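# A short proof of weak convergence of the inertial Mann relaxed CQ algorithm for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Suantai, Peeyada, Fulga and Cholamjiak for the inertial Mann relaxed CQ algorithm in real Hilbert spaces. As in their work, the split feasibility problem has a solution, its two sets are level sets of convex functions whose subdifferentials are bounded on bounded sets, and the inertial terms are summable. The proof adds the inequalities that characterize the two projections and completes one square. The resulting estimate controls both constraints at once, so neither a lemma on inertial recursions nor a calculus of nonexpansive-type operators is needed. It applies whenever the stepsizes $\lambda_n$ and the Mann parameters $\alpha_n$ are bounded away from zero and $\sup_n(\alpha_n+\frac12\lambda_n\|\mathcal A\|^2)<2$, which includes the original range. A separate short argument replaces the lower bound on $\alpha_n$ by $\sum\alpha_n=\infty$.

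**Keywords:** split feasibility problem; relaxed CQ algorithm; inertial technique; Mann iteration; weak convergence

**Mathematics Subject Classification:** 47J25, 65K10, 90C25

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $\mathcal A:H_1\to H_2$ be a bounded linear operator with adjoint $\mathcal A^*$. The split feasibility problem (SFP) asks us to

$$\text{find } \mu^*\in C \text{ with } \mathcal A\mu^*\in Q. \tag{1.1}$$

We write $\Omega$ for its solution set and assume throughout that $\Omega\neq\emptyset$.

The problem goes back to Censor and Elfving [8] in 1994. In 2002, Byrne [5] solved it with the CQ algorithm

$$\mu_{n+1}=P_C\big(\mu_n-\lambda\mathcal A^*(I-P_Q)\mathcal A\mu_n\big),\qquad 0<\lambda<2/\|\mathcal A\|^2. \tag{1.2}$$

For level sets of convex functions, Yang [19] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$ built from subgradients. Xu [18] proved that this relaxed algorithm converges weakly in Hilbert spaces. Later, Sahu et al. [16] combined it with the inertial technique of Polyak [15] and of Alvarez and Attouch [2].

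In 2023, Suantai et al. [17] added a Mann step and studied

$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ z_n=P_{C_n}\big(\nu_n-\lambda_n\mathcal A^*(I-P_{Q_n})\mathcal A\nu_n\big),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n,\end{cases} \tag{1.3}$$

with $0\le\sigma_n<\sigma<1$, $\lambda_n\in(0,2/\|\mathcal A\|^2)$ and $\alpha_n\in(0,1)$. Their main result [17, Theorem 3.2] gives weak convergence to a point of $\Omega$ when the subdifferentials are bounded on bounded sets and

$$\sum_{n=1}^\infty\sigma_n\max\{\|\mu_n-\mu_{n-1}\|^2,\|\mu_n-\mu_{n-1}\|\}<\infty, \tag{1.4}$$

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<2/\|\mathcal A\|^2, \tag{1.5}$$

$$0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1. \tag{1.6}$$

Their proof passes through a two-step recursion for squared distances and a lemma of [2]. It uses three separate estimates to show that $(I-P_{Q_n})\mathcal A\nu_n$, $\nu_n-z_n$ and $\mu_{n+1}-\mu_n$ tend to zero.

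The other route known to us goes through general fixed point theory. Dong et al. [11] observed that summable inertial terms can be treated as perturbations, and Cortild and Peypouquet [10, Theorem 2.1] proved weak convergence of perturbed Mann iterations for asymptotically demiclosed families of quasi-nonexpansive operators. These hypotheses can be checked for (1.3) by adapting the framework of Cegielski, Reich and Zalas [7]. This route needs the general theorem, the weak regularity of subgradient projections, and the preservation of strong quasi-nonexpansiveness and weak regularity under both the Landweber transform and composition.

In this paper, we prove the theorem directly from one estimate, Lemma 3.1. The estimate treats the gradient step, the projection and the Mann step together, and a single passage to the limit in it gives both constraints. Besides it, we use only the three elementary facts of Section 2.

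The individual ideas have precedents. The perturbation viewpoint is that of [11], quasi-Fejér monotonicity is classical [9], the use of bounded subgradients follows [18,19], and the last step is Opial's argument [14]. The enlarged parameter range, and the completion of the square behind it, are known for forward–backward splitting [3,12]; see [6] for a counterpart for products of relaxed cutters. Our contribution is the short direct proof, together with the extension in Section 4.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We denote strong and weak convergence by $\to$ and $\rightharpoonup$. A weak cluster point of a sequence is the weak limit of a subsequence. The subdifferential of a convex function $g:H\to\mathbb R$ is

$$\partial g(x)=\{u\in H: g(y)\ge g(x)+\langle u,y-x\rangle \text{ for all } y\in H\}.$$

**Lemma 2.1.** [4] *The metric projection onto a nonempty closed convex set $D\subseteq H$ satisfies*

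$$\langle x-P_Dx,\;P_Dx-p\rangle\ge0,\qquad \forall x\in H,\ p\in D.$$

**Lemma 2.2.** [4] *(i) A lower semicontinuous convex function $g:H\to\mathbb R$ is weakly lower semicontinuous and has a subgradient at every point.*

*(ii) A bounded sequence in $H$ has a weak cluster point. If it has only one, it converges weakly to that point.*

**Lemma 2.3.** *If $a_n,b_n\ge0$, $a_{n+1}\le a_n+b_n$ and $\sum b_n<\infty$, then $\{a_n\}$ converges.*

*Proof.* The sequence $a_n-\sum_{k<n}b_k$ is nonincreasing and bounded below. □

## 3. Main results

As in [17], let

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are lower semicontinuous convex functions, and $\partial c$ and $\partial q$ are bounded on bounded sets. These assumptions and $\Omega\ne\emptyset$ remain in force for the rest of the paper.

Given $\nu_n\in H_1$, choose $u_n\in\partial c(\nu_n)$ and $w_n\in\partial q(\mathcal A\nu_n)$, and put

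$$C_n=\{x: c(\nu_n)\le\langle u_n,\nu_n-x\rangle\},\qquad Q_n=\{y: q(\mathcal A\nu_n)\le\langle w_n,\mathcal A\nu_n-y\rangle\}. \tag{3.1}$$

These sets are closed and convex, and the definition of a subgradient gives $C\subseteq C_n$ and $Q\subseteq Q_n$. We now restate (1.3), giving names to its two residuals.

**Algorithm 3.1.** Inertial Mann relaxed CQ algorithm [17]

**Initialization:** Choose $\mu_0,\mu_1\in H_1$. For $n\ge1$, with parameters $\sigma_n\ge0$, $\lambda_n>0$ and $\alpha_n>0$, perform the following steps.

**Step 1.** Set $\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1})$.

**Step 2.** Set $r_n=\mathcal A\nu_n-P_{Q_n}\mathcal A\nu_n$ and $z_n=P_{C_n}(\nu_n-\lambda_n\mathcal A^*r_n)$.

**Step 3.** Set $d_n=\nu_n-z_n$ and $\mu_{n+1}=\nu_n-\alpha_nd_n$.

The vector $\mathcal A^*r_n$ is the gradient denoted by $\nabla f_n(\nu_n)$ in [17]. Write $\varepsilon_n=\|\nu_n-\mu_n\|=\sigma_n\|\mu_n-\mu_{n-1}\|$. We use the following conditions:

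$$\sum_{n=1}^\infty\varepsilon_n<\infty, \tag{3.2}$$

$$\lambda_n\ge\delta\quad\text{and}\quad 2-\alpha_n-\tfrac12\lambda_n\|\mathcal A\|^2\ge\delta\qquad\text{for some }\delta>0\text{ and all }n, \tag{3.3}$$

$$\inf_n\alpha_n>0. \tag{3.4}$$

For parameters in the ranges of (1.3), conditions (1.4), (1.5) and (1.6) imply (3.2), (3.3) and (3.4), respectively. Hence Theorem 3.2 below contains [17, Theorem 3.2].

**Lemma 3.1.** *Under condition (3.3), for all $p\in\Omega$ and $n\ge1$,*

$$\|\nu_n-p\|^2-\|\mu_{n+1}-p\|^2\ \ge\ \delta\alpha_n\Big(\|d_n\|^2+\|r_n-\tfrac12\mathcal Ad_n\|^2\Big). \tag{3.5}$$

*Proof.* We omit the index $n$ where possible. Since $p\in C_n$ and $\mathcal Ap\in Q_n$, Lemma 2.1 gives

$$\langle d-\lambda\mathcal A^*r,\;z-p\rangle\ge0,\qquad \langle r,\;\mathcal A\nu-r-\mathcal Ap\rangle\ge0.$$

Add $\lambda$ times the second inequality to the first. The terms containing $\mathcal Ap$ cancel, leaving

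$$\langle d,z-p\rangle\ \ge\ \lambda\langle r,r-\mathcal Ad\rangle=\lambda\|r-\tfrac12\mathcal Ad\|^2-\tfrac14\lambda\|\mathcal Ad\|^2.$$

Since $\mu_{n+1}=\nu-\alpha d$ and $\nu=z+d$, we obtain

$$\begin{aligned}\|\nu-p\|^2-\|\mu_{n+1}-p\|^2&=\alpha\Big(2\langle d,z-p\rangle+(2-\alpha)\|d\|^2\Big)\\&\ge\alpha\Big(2\lambda\|r-\tfrac12\mathcal Ad\|^2+\big(2-\alpha-\tfrac12\lambda\|\mathcal A\|^2\big)\|d\|^2\Big).\end{aligned}$$

Now apply (3.3). □

**Theorem 3.2.** *Under the standing assumptions, let $\{\mu_n\}$ be generated by Algorithm 3.1, and suppose that (3.2)–(3.4) hold. Then:*

*(i) $\{\mu_n\}$, $\{\nu_n\}$ and $\{\mathcal A^*r_n\}$ are bounded;*

*(ii) $\{\mu_n\}$, and hence each of its subsequences, converges weakly to a point $\mu^*\in\Omega$.*

*Proof.* (a) Let $p\in\Omega$. By (3.5),

$$\|\nu_{n+1}-p\|\le\|\mu_{n+1}-p\|+\varepsilon_{n+1}\le\|\nu_n-p\|+\varepsilon_{n+1}.$$

So $\|\nu_n-p\|$ converges by Lemma 2.3, and $\|\mu_n-p\|$ has the same limit because $\varepsilon_n\to0$. Also $\|r_n\|\le\|\mathcal A\nu_n-\mathcal Ap\|$, since $\mathcal Ap\in Q_n$. This proves (i) and shows that $\{u_n\}$ and $\{w_n\}$ are bounded.

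(b) By (a), the left side of (3.5) tends to zero. In view of (3.4), we get $d_n\to0$ and then $r_n\to0$. By (3.1), the inclusions $z_n\in C_n$ and $P_{Q_n}\mathcal A\nu_n\in Q_n$ say exactly that

$$c(\nu_n)\le\langle u_n,d_n\rangle,\qquad q(\mathcal A\nu_n)\le\langle w_n,r_n\rangle. \tag{3.6}$$

Therefore

$$\limsup_{n\to\infty}c(\nu_n)\le0,\qquad \limsup_{n\to\infty}q(\mathcal A\nu_n)\le0. \tag{3.7}$$

(c) The functions $c$ and $q\circ\mathcal A$ are weakly lower semicontinuous, so (3.7) places every weak cluster point of $\{\nu_n\}$ in $\Omega$. If $x$ and $y$ are two such points, then

$$2\langle\nu_n,x-y\rangle=\|\nu_n-y\|^2-\|\nu_n-x\|^2+\|x\|^2-\|y\|^2$$

converges by (a). Taking the limit along the two subsequences gives $\langle x,x-y\rangle=\langle y,x-y\rangle$, that is, $x=y$. Thus $\nu_n\rightharpoonup\mu^*$ for some $\mu^*\in\Omega$. Since $\varepsilon_n\to0$, also $\mu_n\rightharpoonup\mu^*$. □

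**Remark 3.1.** The proof uses neither the bound $\sigma_n<\sigma<1$ nor the squared term in (1.4). Condition (3.3) also admits $\alpha_n=1$, and it admits $\alpha_n>1$ or $\lambda_n>2/\|\mathcal A\|^2$ when the other parameter is small enough.

## 4. Application to vanishing Mann parameters

This section is not needed for Theorem 3.2. The printed statement of [17, Theorem 3.2] lists only (1.4) and (1.5), although its proof also invokes (1.6). Moreover, several experiments in [17] use $\alpha_n=1/(n+1)$, which violates (1.6). It is therefore natural to ask what must be assumed about $\alpha_n$.

Lemma 3.1 leads to a divergent series condition, of the kind known for Mann iterations of a single nonexpansive map [13]. The argument is a variant of one used by Alber, Iusem and Solodov [1] for subgradient methods.

**Theorem 4.1.** *Theorem 3.2 remains true if (3.4) is replaced by $\sum_{n=1}^\infty\alpha_n=\infty$.*

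*Proof.* Parts (a) and (c) of the preceding proof do not use (3.4), so it suffices to prove (3.7). Put

$$\varphi_n=\max\{0,c(\nu_n),q(\mathcal A\nu_n)\},\qquad \rho_n=\big(\|d_n\|^2+\|r_n-\tfrac12\mathcal Ad_n\|^2\big)^{1/2}.$$

We show that $\varphi_n\to0$. Fix $p\in\Omega$. By (a), there is a constant $M$ that bounds $\|\nu_n-p\|+\|\mu_n-p\|$, $\|u_n\|$ and $(1+\|\mathcal A\|)\|w_n\|$ for all $n$. From (3.5),

$$\delta\alpha_n\rho_n^2\le\|\mu_n-p\|^2-\|\mu_{n+1}-p\|^2+M\varepsilon_n,$$

and so $\sum\alpha_n\rho_n^2<\infty$.

Since $\|d_n\|\le\rho_n$ and $\|r_n\|\le(1+\|\mathcal A\|)\rho_n$, the inequalities (3.6) give $\varphi_n\le M\rho_n$. The subgradient inequalities at $\nu_n$ and $\mathcal A\nu_n$ give $\varphi_n\le M\|\nu_n-p\|\le M^2$. Those at $\nu_{n+1}$ and $\mathcal A\nu_{n+1}$ give

$$\varphi_{n+1}\le\varphi_n+M\|\nu_{n+1}-\nu_n\|\le\varphi_n+M(\alpha_n\rho_n+\varepsilon_{n+1}).$$

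Squaring, and using the two bounds on $\varphi_n$ together with $\alpha_n<2$, we get

$$\varphi_{n+1}^2\le\varphi_n^2+6M^2\alpha_n\rho_n^2+2M^3\varepsilon_{n+1}+2M^2\varepsilon_{n+1}^2.$$

By Lemma 2.3, $\varphi_n^2$ converges. Its limit is zero, because $\sum\alpha_n\varphi_n^2\le M^2\sum\alpha_n\rho_n^2<\infty$ while $\sum\alpha_n=\infty$. □

**Remark 4.1.** For $\alpha_n\in(0,1)$, the divergence condition cannot be weakened. Take $H_1=H_2=\mathbb R$, $\mathcal A=I$, $c\equiv-1$, $q(y)=y$, $\sigma_n=0$, $\lambda_n=1$ and $\mu_0=\mu_1=1$. Then (1.4) and (1.5) hold, $\Omega=(-\infty,0]$, and $\mu_{n+1}=\prod_{k\le n}(1-\alpha_k)$. If $\sum\alpha_n<\infty$, this sequence has a positive limit, which is not in $\Omega$.

## 5. Conclusions

We have derived the weak convergence theorem of [17] from the single estimate (3.5), which comes from adding two projection inequalities. The proof covers consistent problems with subdifferentials bounded on bounded sets, under conditions (3.2)–(3.4), and these are implied by the original conditions. With (3.2) and (3.3) retained, the lower bound on the Mann parameters can be replaced by $\sum\alpha_n=\infty$. Stepsizes $\lambda_n$ that tend to zero are not covered.
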